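\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Bayesian bargaining]{Bayesian bargaining with a logarithmic revision of beliefs for weakly dependent signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how little two Bayesian agents need to revise their beliefs in order to agree on the value of a contingent claim. The agents share a prior, observe finite private signals $X$ and $Y$, and cooperate in exchanging messages. For any claim with payoff in $[0,1]$, we construct a bargaining scheme that brings their expected payoffs within mean distance $\eps$. The expected relative entropy between their final and initial beliefs is at most $C(\log(1/\eps)+I(X;Y))$, where $I$ is mutual information and $C$ is an absolute constant. For independent signals the order $\log(1/\eps)$ is optimal; the previously available bound, due to Aaronson, is of order $\eps^{-2}$. The term $I(X;Y)$ can be dropped when the signals consist of any number of independent, sufficiently weakly correlated pairs. For a large number of independent claims, and with shared randomness, the same bounds hold for the expected number of bits per claim. We do not bound the number of bits for a single claim. The proofs rest on a Lyapunov function on the space of beliefs and on a duality between the messages of the two agents.
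\end{abstract}

\maketitle

\section{Introduction}

When no market fixes the price of an asset, the price depends on the beliefs of those who trade it, and bargaining is in part a process by which these beliefs change. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos \cite{PPXY} modeled this process by a dynamical system on a space of probability measures. Their guiding principle is that the agents should reach a common price while deviating as little as possible from their initial beliefs. They motivate the revision of beliefs by the information that each agent extracts from the offers of the other, but in their model beliefs may move freely in the simplex. The present paper has two aims: (a) to construct a bargaining scheme in which every revision is a Bayesian inference from a message, and (b) to find how small the total deviation can be under this restriction.

The restriction changes the nature of the problem. Beliefs become martingales, so they cannot be moved down a gradient. Moreover, a message that discloses one agent's valuation may give new relevance to something the other agent knows, and so create a disagreement as large as the one it removes.

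The study of such dialogues goes back to Aumann \cite{Aumann}, who showed that agents with a common prior hold equal posteriors whenever these are common knowledge. Geanakoplos and Polemarchakis \cite{GP} proved that on a finite state space the repeated announcement of posteriors ends in agreement. The basic quantitative result is due to Aaronson \cite{Aaronson}: for any common prior, $O(1/(\delta\eps^2))$ bits suffice to bring the two expectations of a $[0,1]$-valued variable within $\eps$ with probability $1-\delta$. The same bound follows for the revision of beliefs, measured by relative entropy. Aaronson also gave an example in which the announcement of expectations takes nearly $\eps^{-2}$ messages. His lower bound for arbitrary protocols is only of order $\log(1/\eps)$, and he asked whether a polynomial number of bits is ever necessary. Later work relates agreement to accuracy \cite{FNW,KS} and weakens the rationality required of the agents \cite{CGGR}, with general bounds that remain polynomial in $1/\eps$.

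We show that, for finite signals $X$ and $Y$ with a common prior, agreement within mean distance $\eps$ can be reached with a revision of beliefs of at most
\[
C\bigl(\log(1/\eps)+I(X;Y)\bigr).
\]
The constant does not depend on the claim or on the number of states. For independent signals the least revision is thus of order exactly $\log(1/\eps)$ in the worst case. However intricately the payoff combines the two signals, agreeing on its value costs only a constant multiple of the information needed to write the price down. We obtain the same order for signals made of many independent and sufficiently weakly correlated pairs, whose mutual information is unbounded. For these two classes of priors, this answers Aaronson's question in the negative when the cost is information, or communication amortized over many independent claims. It does not settle his question for the number of bits spent on a single claim, or for arbitrary priors.

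The proof rests on an alternative. At any stage of the dialogue, consider an agent whose valuation is dispersed. Either she can disclose part of it almost without dispersing the valuation of her partner, or her partner has a message that multiplies the dispersion of her valuation by approximately $1+\theta$ or $1-\theta$, with equal probabilities. The two cases are exhaustive because the effects of the two agents' messages are described by adjoint operators. In the second case the dispersion is unchanged on average, but its logarithm decreases. A smoothed logarithm of the dispersion therefore serves as a Lyapunov function.

Several ingredients come from earlier work. The repeated minimization of a deviation plus a penalty is taken from \cite{PPXY}. Dialogues are viewed as martingales in the manner of Aumann and Hart \cite{AH}. The control of information by convexity in each agent's directions appears in \cite{MI,BGPW}, and small random linear tilts of a measure are the basis of Eldan's stochastic localization \cite{Eldan}.

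The rest of the paper is arranged as follows. Section \ref{sec:setting} formulates the problem. Section \ref{sec:prelim} introduces the penalty function and proves the alternative. In Section \ref{sec:scheme} we define the bargaining scheme and prove the main results. Section \ref{sec:exp} applies them to reservation prices under exponential utility. Two technical proofs are given in the appendices.

\section{Problem formulation}\label{sec:setting}

Consider two agents $A$ and $B$ and a claim $F:\Omega\to[0,1]$ on a finite set of states of the world, endowed with a common prior. Agent $A$ observes a signal $X$ and agent $B$ observes a signal $Y$, with values in finite sets $\mathcal X$ and $\mathcal Y$. Their initial beliefs are the prior conditioned on $X$ and on $Y$, respectively. Let $\mu$ be the law of $(X,Y)$ and put
\[
f(x,y)=E[F\mid X=x,\,Y=y],
\]
with $f=0$ on pairs of probability zero.

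Let $\Delta$ be the simplex of probability measures on $\mathcal X\times\mathcal Y$. For $\nu\in\Delta$, the valuations of the two agents and the public price are
\[
P_A=E_\nu[f\mid X],\qquad P_B=E_\nu[f\mid Y],\qquad P=E_\nu[f].
\]
Thus $P_A$ and $P_B$ are the reservation prices of risk neutral agents; risk aversion is discussed in Section \ref{sec:exp}. We measure disagreement by the \emph{spread}
\[
N(\nu)=E_\nu|P_A-P|+E_\nu|P_B-P|.
\]
This function is continuous on $\Delta$, and $E_\nu|P_A-P_B|\le N(\nu)\le1$. A small spread means that both valuations are close to a price known to both agents.

A \emph{message} is given by a function $m$ with values in $[0,1]$ that depends only on $x$ or only on $y$. The agent concerned announces $1$ with probability $m$, and $0$ otherwise. If the public belief is $\nu$, then with probabilities $p_1=E_\nu[m]$ and $p_0=1-p_1$ it becomes, respectively,
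\begin{equation}\label{bayes}
\nu^1=\frac{m\,\nu}{p_1},\qquad \nu^0=\frac{(1-m)\,\nu}{p_0}.
\end{equation}
A \emph{dialogue} prescribes, after each history of announcements, either a new message or the end of the exchange. We require it to end at an almost surely finite time $\tau$, and we assume that both agents follow it. We write $\Pi$ for the transcript and $\nu_t$ for the public belief at time $t$, so that $\nu_0=\mu$. At time $t$, each agent's belief is $\nu_t$ conditioned on that agent's own signal.

The deviation of an agent is the expected relative entropy of the final belief with respect to the initial one. In the usual notation \cite{CT}, with natural logarithms, the two deviations are
\[
\psi_A=I(Y;\Pi\mid X),\qquad \psi_B=I(X;\Pi\mid Y).
\]
For a relative bargaining power $\lambda\in[0,1]$, the Bayesian counterpart of the minimization problem of \cite{PPXY} is
\begin{equation}\label{primal}
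\inf_{\text{dialogues}}\ \lambda\psi_A+(1-\lambda)\psi_B
\qquad\text{subject to}\qquad N(\nu_\tau)\le\eps\ \text{ almost surely}.
\end{equation}

We will bound a larger quantity. Let $H(\nu)$ be the entropy of $\nu$ and let $I(\nu)$ be the mutual information of $X$ and $Y$ under $\nu$. The deviation of an outside observer is
\[
J=I(X,Y;\Pi)=H(\mu)-E[H(\nu_\tau)].
\]
Since $I(X;Y)=H(X,Y)-H(Y\mid X)-H(X\mid Y)$, we have
\begin{equation}\label{extint}
J-(\psi_A+\psi_B)=I(\mu)-E[I(\nu_\tau)]=I(X;Y)-I(X;Y\mid\Pi)\ge0.
\end{equation}
For the inequality, write $I(X;Y)=H(X)-H(X\mid Y)$. On average, a message of $B$ preserves the second term and does not increase the first. Messages of $A$ are treated symmetrically.

\section{Preliminary results on the penalty function}\label{sec:prelim}

In this section we construct a penalty that differs from $\log N$ by a bounded amount, and we study how it responds to messages carrying little information.

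\subsection{Properties of the penalty function}

Fix $\eta=10^{-5}$ and define the smoothed positive part
\[
\varphi(z)=\tfrac12\bigl(z+\sqrt{\eta^2+z^2}\bigr).
\]
With $\omega=\sqrt{\eta^2+z^2}$ one has $\varphi'=\varphi/\omega$, $\varphi''=\eta^2/(2\omega^3)$, $\varphi-z\varphi'=\eta^2/(2\omega)$ and $\varphi(1-\varphi')=\eta^2/(4\omega)$. Hence $\varphi''$ is even and
\begin{equation}\label{phi}
\begin{gathered}
z_+\le\varphi\le z_++\frac\eta2,\qquad \varphi(z)-\varphi(-z)=z,\qquad 0<\varphi'<1,\\
0\le\varphi-z\varphi'\le\frac\eta2,\qquad \varphi\varphi'\ge\varphi-\frac\eta4,\\
0<\varphi''\le\frac1{2\eta},\qquad \max\{z^2,\varphi^2\}\,\varphi''\le\frac\eta2 .
\end{gathered}
\end{equation}

For a scale $R>0$ and centers $c_A,c_B\in\R$, consider the four moments
\[
M_\beta^\sigma=E_\nu\Bigl[\varphi\Bigl(\sigma\,\frac{P_\beta-c_\beta}{R}\Bigr)\Bigr],
\qquad \beta=A,B,\quad \sigma=\pm1 .
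\]
We set
\[
L(\nu;R,c_A,c_B)=\log R+2\sum_{\beta,\sigma}\log(1+M_\beta^\sigma),
\qquad
\Phi(\nu)=\inf_{R,c_A,c_B}L(\nu;R,c_A,c_B).
\]

\begin{lemma}\label{lem:penalty}
We have $\Phi=-\infty$ where $N=0$. On the set $\{N>0\}$ the following hold:
\begin{itemize}
\item[(i)] $\log(2N)\le\Phi\le\log N+3$;
\item[(ii)] the infimum defining $\Phi$ is attained, and $\Phi$ is continuous;
\item[(iii)] at every minimizer, $1/7\le\max_{\beta,\sigma}M_\beta^\sigma\le2$.
\end{itemize}
\end{lemma}

We defer the proof to Appendix \ref{app:penalty}.

\subsection{The effect of a weak message}

For the rest of this section, fix $\nu$ with $N(\nu)>0$ and a minimizer $(R,c_A,c_B)$. Expectations, inner products and norms refer to $L^2(\nu)$. Put
\[
a=\frac{P_A-c_A}R,\qquad b=\frac{P_B-c_B}R,\qquad g=\frac{f-P}R .
\]
Let $L_0^2(X)$ and $L_0^2(Y)$ be the spaces of mean zero functions of $X$ and of $Y$. We define $T:L_0^2(Y)\to L_0^2(X)$ by the first formula below; the second gives its adjoint:
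\[
Tk=E[gk\mid X]-E[gk],\qquad T^*h=E[gh\mid Y]-E[gh].
\]
Exchanging the two agents thus replaces $T$ by $T^*$.

For $k\in L_0^2(Y)$ write $\bar k=E[k\mid X]$, and for $k\in L_0^2(X)$ write $\bar k=E[k\mid Y]$. In both cases let
\[
\nu(\theta)=(1+\theta k)\,\nu .
\]
For small $\theta$, the message $m=(1+\theta k)/2$ leads to the beliefs $\nu(\theta)$ and $\nu(-\theta)$, each with probability $1/2$. We have
\begin{equation}\label{entropy}
\frac{d^2}{d\theta^2}\Big|_{\theta=0}H(\nu(\theta))=-\|k\|^2,
\qquad
\frac{d^2}{d\theta^2}\Big|_{\theta=0}I(\nu(\theta))=-\|\bar k\|^2 .
\end{equation}
The first formula is a direct computation. For the second, with $k\in L_0^2(Y)$, note that $H(X\mid Y)$ is affine in $\theta$ and that the law of $X$ is multiplied by $1+\theta\bar k$.

\begin{lemma}\label{lem:expansion}
Let $k\in L_0^2(Y)$, let $|d|\le2$, and put $v=Tk+d$. Then, as $\theta\to0$,
\begin{equation}\label{expansion}
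\tfrac12\bigl(\Phi(\nu(\theta))+\Phi(\nu(-\theta))\bigr)\le\Phi(\nu)+\theta^2Q+O(|\theta|^3),
\end{equation}
where
\[
Q=4E[\varphi''(a)v^2]-\frac{E[\varphi'(a)v]^2+E[\varphi(b)k]^2}{18}+\eta+\frac{50}\eta\|\bar k\|^2 .
\]
The same holds for $k\in L_0^2(X)$, with $T^*$ in place of $T$ and with $a$ and $b$ exchanged.
\end{lemma}

The computation is carried out in Appendix \ref{app:expansion}. The two negative terms in $Q$ correspond to the two kinds of useful message: one rescales the valuation of the listener, and the other discloses the valuation of the speaker. We now show that one of them is always available.

\begin{proposition}\label{prop:alternative}
There is a function $k$ in $L_0^2(X)$ or in $L_0^2(Y)$, with $\|k\|^2\le\eta^{-2}$, for which \eqref{expansion} holds with
\[
Q\le-50\eta+\frac{50}\eta\|\bar k\|^2 .
\]
\end{proposition}

\begin{proof}
The function $\Phi$ is unchanged if we exchange the agents or replace $f$ by $1-f$. By Lemma \ref{lem:penalty}(iii), we may therefore assume that $1/7\le M_A^+\le2$.

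Let $z=\varphi(a)-M_A^+\in L_0^2(X)$, and let $k_0\in L_0^2(Y)$ minimize
\[
\|z-Tk_0\|^2+\eta^4\|k_0\|^2 .
\]
The residual $h=z-Tk_0$ satisfies $T^*h=\eta^4k_0$. Consequently,
\begin{equation}\label{duality}
s:=\langle h,z\rangle=\|h\|^2+\langle T^*h,k_0\rangle=\|h\|^2+\eta^4\|k_0\|^2 .
\end{equation}

Suppose first that $s\le\eta^2$. Then $\|k_0\|^2\le\eta^{-2}$ and $\|h\|\le\eta$. We let $B$ speak, taking $k=k_0$ and $d=M_A^+$, so that $v=\varphi(a)-h$. By \eqref{phi},
\begin{gather*}
E[\varphi'(a)v]\ge M_A^+-\frac\eta4-\|h\|\ge\frac18,\\
E[\varphi''(a)v^2]\le2E[\varphi''(a)\varphi(a)^2]+\frac{\|h\|^2}{\eta}\le2\eta .
\end{gather*}
Lemma \ref{lem:expansion} gives $Q\le9\eta-1/1152+50\|\bar k\|^2/\eta$, and $9\eta-1/1152\le-50\eta$.

Suppose next that $s>\eta^2$. We let $A$ speak, taking $k=h/s$ and $d=0$, so that $v=T^*k=\eta^4k_0/s$. By \eqref{duality},
\[
\|k\|^2\le\frac1s\le\eta^{-2},\qquad
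E[\varphi(a)k]=\frac{\langle h,z\rangle}s=1,\qquad
\|v\|^2\le\frac{\eta^4}s\le\eta^2 .
\]
Thus $E[\varphi''(b)v^2]\le\eta/2$. Lemma \ref{lem:expansion} gives $Q\le3\eta-1/18+50\|\bar k\|^2/\eta$, which is again sufficient.
\end{proof}

\section{A Bayesian bargaining scheme in discrete time}\label{sec:scheme}

Fix $\eps\in(0,1/2]$, and put $C_1=\eta^{-3}/50$ and $C_2=2\eta^{-4}$. Define
\[
\Phi_\eps=\max\{\Phi,\log\eps\},\qquad W=C_1\Phi_\eps+C_2I .
\]
By Lemma \ref{lem:penalty}, $\Phi_\eps$ is continuous on $\{N>0\}$ and constant on $\{N<e^{-3}\eps\}$. Hence $W$ is continuous on $\Delta$.

The \emph{bargaining scheme} is the following dialogue. If the current public belief $\nu$ satisfies $N(\nu)\le\eps$, the agents stop. Otherwise they use a message, of either agent, that solves the penalized problem
\begin{equation}\label{scheme}
\min_m\ \sum_{j=0,1}p_j\Bigl(\mathrm{KL}(\nu^j\,\|\,\nu)+W(\nu^j)\Bigr).
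\end{equation}
Here $p_j$ and $\nu^j$ are given by \eqref{bayes}, $\mathrm{KL}$ denotes relative entropy, and terms with $p_j=0$ are omitted. Ties are broken by any rule agreed upon in advance.

\subsection{Convergence and the size of the deviation}

\begin{theorem}\label{thm:main}
For every prior $\mu$ on a finite set $\mathcal X\times\mathcal Y$, every claim with values in $[0,1]$ and every $\eps\in(0,1/2]$, the bargaining scheme is well defined and stops after a finite expected time, with $N(\nu_\tau)\le\eps$. Moreover,
\begin{equation}\label{mainbound}
\psi_A+\psi_B\le J\le6C_1\log\frac1\eps+C_2\bigl(I(X;Y)-I(X;Y\mid\Pi)\bigr).
\end{equation}
In particular, $J\le C_2\bigl(\log(1/\eps)+I(X;Y)\bigr)$.
\end{theorem}

\begin{proof}
We show that $V=W-H$ is a strict Lyapunov function. Since
\[
\sum_jp_j\,\mathrm{KL}(\nu^j\,\|\,\nu)=H(\nu)-\sum_jp_jH(\nu^j),
\]
problem \eqref{scheme} amounts to minimizing $\sum_jp_jV(\nu^j)$. This sum is jointly continuous in $(\nu,m)$, because $V$ is continuous and bounded. The messages form the union of two compact cubes. Hence the minimum is attained, and the decrement
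\[
\Gamma(\nu)=V(\nu)-\min_m\sum_jp_jV(\nu^j)
\]
is continuous on $\Delta$.

Let $N(\nu)\ge\eps$. Then $\Phi(\nu)\ge\log(2\eps)$, so $\Phi_\eps=\Phi$ near $\nu$. Take $k$ from Proposition \ref{prop:alternative}. By \eqref{entropy},
\[
\tfrac12\bigl(V(\nu(\theta))+V(\nu(-\theta))\bigr)-V(\nu)
\le\theta^2\Bigl(\frac{\|k\|^2}2+C_1Q-\frac{C_2}2\|\bar k\|^2\Bigr)+O(|\theta|^3).
\]
Our constants satisfy $50\eta C_1=\eta^{-2}$ and $50C_1/\eta=C_2/2$. The coefficient of $\theta^2$ is therefore at most $-\eta^{-2}/2$, and a small $\theta$ shows that $\Gamma(\nu)>0$.

By compactness, there is $\Gamma_0>0$ such that $\Gamma\ge\Gamma_0$ on $\{N\ge\eps\}$. It follows that, for every $t$,
\[
E[V(\nu_{t\wedge\tau})]+\Gamma_0E[t\wedge\tau]\le V(\mu).
\]
Since $V$ is bounded, we obtain $E[\tau]<\infty$ and $E[V(\nu_\tau)]\le V(\mu)$. The last inequality reads
\[
J\le C_1\bigl(\Phi_\eps(\mu)-E[\Phi_\eps(\nu_\tau)]\bigr)+C_2\bigl(I(\mu)-E[I(\nu_\tau)]\bigr).
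\]
Finally, $\log\eps\le\Phi_\eps\le3$ and $3+\log(1/\eps)\le6\log(1/\eps)$. Together with \eqref{extint}, this proves \eqref{mainbound}. The last assertion follows from $6C_1\le C_2$.
\end{proof}

\begin{remark}
Run with accuracy $\eps\delta$, the scheme gives $|P_A-P_B|\le\eps$ with probability at least $1-\delta$, by Markov's inequality. This is the notion of agreement used in \cite{Aaronson}, and the dependence on $\delta$ is also logarithmic. On the other hand, $\Gamma_0$ depends on the claim and on $\eps$, so the scheme may use a very large number of very weak messages.
\end{remark}

\begin{corollary}\label{cor:factor}
Assume that $X$ and $Y$ are conditionally independent given a common factor with at most $K$ values. Then the value of problem \eqref{primal} is at most $C_2\log(K/\eps)$. For independent signals it is at most $C_2\log(1/\eps)$.
\end{corollary}

\begin{proof}
By the data processing inequality, $I(X;Y)$ is at most the entropy of the factor, and hence at most $\log K$.
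\end{proof}

The order $\log(1/\eps)$ cannot be improved. The example below is that of \cite[Proposition 3]{Aaronson}, with information in place of bits.

\begin{proposition}\label{prop:lower}
For every $\eps\in(0,1/2]$ there are independent signals and a claim such that every dialogue ending with $E|P_A-P_B|\le\eps$ satisfies
\[
\min\{\psi_A,\psi_B\}\ge\log(1/\eps)-5.
\]
\end{proposition}

\begin{proof}
Let $n=\lceil1/\eps\rceil$, let $X$ and $Y$ be independent and uniform on $\{1/n,\dots,1\}$, and let $F=(X+Y)/2$. By \eqref{bayes}, the signals remain independent given $\Pi$. With $\hat X=E[X\mid\Pi]$ and $\hat Y=E[Y\mid\Pi]$, we have
\[
2(P_A-P_B)=(X-\hat X)-(Y-\hat Y).
\]
Jensen's inequality, conditionally on $(X,\Pi)$, gives $E|X-\hat X|\le2\eps$. Compare the law of $X$ given $\Pi$ with the law proportional to $e^{-n|x-\hat X|}$. The nonnegativity of relative entropy yields
\[
H(X\mid\Pi)\le nE|X-\hat X|+\log\frac2{1-e^{-1}}\le5 .
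\]
Hence $\psi_B=I(X;\Pi)\ge\log n-5$. The bound for $\psi_A$ is symmetric.
\end{proof}

Thus, for every $\lambda$, the largest value of problem \eqref{primal} over all claims and all independent signals is of order exactly $\log(1/\eps)$ as $\eps\to0$.

\subsection{Signals with many weakly dependent components}

The bound \eqref{mainbound} involves only the part of the mutual information that the dialogue uses up. This allows us to treat priors whose mutual information is arbitrarily large. The tool is a symmetric strong data processing inequality, of the kind introduced in \cite{LCV} and used in \cite{HLPS}. We include a proof of the version we need.

\begin{theorem}\label{thm:product}
There is an absolute constant $\rho>0$ with the following property. Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$, where the pairs $(X_i,Y_i)$ are independent, take finitely many values, and have laws $\mu_i$ satisfying
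\[
e^{-\rho}\mu_i(x)\mu_i(y)\le\mu_i(x,y)\le e^{\rho}\mu_i(x)\mu_i(y).
\]
Then, for every $n$, every claim with values in $[0,1]$ and every $\eps\in(0,1/2]$, the bargaining scheme satisfies $\psi_A+\psi_B\le J\le12C_1\log(1/\eps)$.
\end{theorem}

\begin{proof}
Choose $\rho$ so that $\zeta:=(e^{4\rho}-1)^2=1/(4C_2)$.

Consider first an arbitrary dialogue for a single pair with law $\mu_i$. Every public belief is proportional to $r(x,y)p(x)q(y)$, where $p$ and $q$ are probability vectors and $e^{-\rho}\le r\le e^\rho$. The same is true of every point on the segment joining the two beliefs in \eqref{bayes}. For such a measure $\nu$, the ratio $\nu(x,y)/(\nu(x)\nu(y))$ lies in $[e^{-4\rho},e^{4\rho}]$. If $k\in L_0^2(Y)$, then
\[
|\bar k(x)|=\Bigl|\sum_y\nu(y)\Bigl(\frac{\nu(x,y)}{\nu(x)\nu(y)}-1\Bigr)k(y)\Bigr|\le\sqrt\zeta\,\|k\|,
\]
and similarly for $k\in L_0^2(X)$. By \eqref{entropy}, the function $I-\zeta H$ is convex on each of these segments, so its expectation does not decrease along the dialogue. Hence the mutual information falls by at most $\zeta$ times the deviation of the outside observer. In view of \eqref{extint}, this gives
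\begin{equation}\label{single}
I(X_i;Y_i)-I(X_i;Y_i\mid\Pi)\le\frac\zeta{1-\zeta}\bigl(I(X_i;\Pi\mid Y_i)+I(Y_i;\Pi\mid X_i)\bigr).
\end{equation}

Now let $\Pi$ be the transcript of the bargaining scheme for $(X,Y)$, and put $Z_i=(X_{<i},Y_{>i})$. Given $Z_i$, the variables $(X_i,Y_i)$, $X_{>i}$ and $Y_{<i}$ are independent, and the first has law $\mu_i$. After averaging over $X_{>i}$ and $Y_{<i}$, the probability of each history factors into a function of $x_i$ and a function of $y_i$, and each announcement changes only the factor of the speaker. Thus, given $Z_i$, the transcript $\Pi$ is that of a dialogue for $\mu_i$, and \eqref{single} holds conditionally on $Z_i$.

The chain rule gives
\[
I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid\Pi,Z_i).
\]
Since $Y_{<i}$ is independent of $X_i$ given $(Y_i,Z_i)$, we also have
\[
\sum_iI(X_i;\Pi\mid Y_i,Z_i)\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=\psi_B,
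\]
and symmetrically $\sum_iI(Y_i;\Pi\mid X_i,Z_i)\le\psi_A$. Summing the conditional form of \eqref{single} over $i$, we obtain
\[
I(X;Y)-I(X;Y\mid\Pi)\le\frac\zeta{1-\zeta}(\psi_A+\psi_B)\le2\zeta J=\frac J{2C_2}.
\]
Substitution in \eqref{mainbound} completes the proof.
\end{proof}

\subsection{The number of bits for many claims}

Information is known to govern amortized communication \cite{BR}. Some care is needed here, because a Bayesian agent conditions on everything that a compression procedure reveals, and this could destroy the agreement. We check that it does not.

We use the conditional form of the strong functional representation lemma of Li and El Gamal \cite[Theorem 1 and (2)]{LE}. It states that, for finite random variables $S,M,U$, one can realize $M$ as a function of $(S,U,Z)$, where $Z$ is independent of $(S,U)$ and, with all quantities measured in bits,
\begin{equation}\label{sfrl}
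H(M\mid U,Z)\le I(S;M\mid U)+\log_2\bigl(I(S;M\mid U)+1\bigr)+4 .
\end{equation}

\begin{theorem}\label{thm:bits}
Fix a prior, a claim and $\eps$ as in Theorem \ref{thm:main}, and let $J$ be the deviation of the outside observer under the bargaining scheme. Let $(X^j,Y^j,F^j)$, $1\le j\le n$, be independent copies of $(X,Y,F)$, and assume that the agents share randomness independent of these copies. For all sufficiently large $n$ there is a protocol that uses at most $n(J/\log2+1)$ bits in expectation and ends with
\[
\frac1n\sum_{j=1}^nE|P_A^j-P_B^j|\le3\eps .
\]
Here $P_\beta^j$ is the expectation of $F^j$ given all the signals of agent $\beta$, all the transmitted bits and the shared randomness.
\end{theorem}

\begin{proof}
Stop the scheme at a time $t_0$ for which $\Pr(\tau>t_0)\le\eps$. This does not increase $J$, and it gives $E|P_A-P_B|\le2\eps$. By inserting constant messages, we may assume that the agents alternate for exactly $2t_0$ rounds.

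Run $n$ copies of this dialogue in parallel, and denote the resulting signals and transcripts by $\mathbf X,\mathbf Y,\mathbf\Pi$. In each round apply \eqref{sfrl}, where $S$ consists of the speaker's signals, $M$ of the $n$ new announcements, and $U$ of the earlier ones. Use a fresh shared variable $Z_t$ in round $t$, and transmit $M$ by a Huffman code for its law given $(U,Z_t)$. The joint law of $(\mathbf X,\mathbf Y,\mathbf\Pi)$ is unchanged.

Each term $I(S;M\mid U)$ is at most $n$ bits, and their sum over the rounds is $I(\mathbf X,\mathbf Y;\mathbf\Pi)$, which is at most $nJ/\log2$ bits. The expected length is therefore at most $nJ/\log2+O(\log n)$, where the implied constant depends on $t_0$.

Besides their own signals, the agents observe exactly $\mathbf\Pi$ and $\mathbf Z=(Z_t)_t$. By \eqref{sfrl},
\[
I(\mathbf X,\mathbf Y;\mathbf\Pi,\mathbf Z)\le H(\mathbf\Pi\mid\mathbf Z)\le I(\mathbf X,\mathbf Y;\mathbf\Pi)+O(\log n).
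\]
The variables $Y^j$ are independent given $(\mathbf X,\mathbf\Pi)$. Hence
\[
\sum_jI(Y^j;\mathbf Z\mid\mathbf X,\mathbf\Pi)\le I(\mathbf Y;\mathbf Z\mid\mathbf X,\mathbf\Pi)\le I(\mathbf X,\mathbf Y;\mathbf Z\mid\mathbf\Pi)=O(\log n).
\]
By Pinsker's inequality and concavity of the square root, conditioning on $\mathbf Z$ changes the valuations of $A$ by $O(\sqrt{(\log n)/n})$ in mean, averaged over $j$. The same holds for $B$, and the result follows for large $n$.
\end{proof}

For independent signals, and for the priors of Theorem \ref{thm:product}, the cost is therefore $O(\log(1/\eps))$ bits per claim.

\section{The case of exponential utility functions}\label{sec:exp}

We now return to the risk averse agents of \cite{PPXY}. Agent $\beta$ has utility $U_\beta(w)=(1-e^{-\lambda_\beta w})/\lambda_\beta$ and deterministic wealth $w_\beta$, and accepts a loss of utility $r_\beta\ge0$ in order to trade. Agent $A$ writes the claim and agent $B$ buys it. Their reservation prices at the end of a dialogue are
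\[
S_A=\frac1{\lambda_A}\log E\bigl[e^{\lambda_AF}\mid X,\Pi\bigr]-\ell_A,\qquad
S_B=-\frac1{\lambda_B}\log E\bigl[e^{-\lambda_BF}\mid Y,\Pi\bigr]+\ell_B,
\]
where $\ell_\beta=\lambda_\beta^{-1}\log(1+\lambda_\beta r_\beta e^{\lambda_\beta w_\beta})$.

\begin{corollary}\label{cor:trade}
In the setting of Section \ref{sec:setting}, assume that
\[
\xi:=\ell_A+\ell_B-\frac{\lambda_A+\lambda_B}8>0 .
\]
Let $\delta\in(0,1)$ and $\eps=\min\{1,\xi\delta\}/2$. Then the bargaining scheme ends with a publicly known price $p$ such that $S_A\le p\le S_B$ with probability at least $1-\delta$, and $\psi_A+\psi_B\le C_2(\log(1/\eps)+I(X;Y))$.
\end{corollary}

\begin{proof}
Hoeffding's lemma states that $\log E[e^{tF}]\le tE[F]+t^2/8$ for $F$ with values in $[0,1]$. Hence
\[
S_A\le P_A+\frac{\lambda_A}8-\ell_A,\qquad S_B\ge P_B-\frac{\lambda_B}8+\ell_B .
\]
Put $p=P+\lambda_A/8-\ell_A+\xi/2$. Then $S_A\le p\le S_B$ whenever $|P_A-P|+|P_B-P|\le\xi/2$. By Theorem \ref{thm:main} and Markov's inequality, this condition fails with probability at most $2\eps/\xi\le\delta$.
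\end{proof}

\begin{remark}
Suppose instead that $A$ already owns the asset, that $\lambda_A=\lambda_B=\lambda_0$, and that $r_A=r_B=0$. Each reservation price is then $-\lambda_0^{-1}\log E[e^{-\lambda_0F}]$, computed under the agent's own belief. Apply Theorem \ref{thm:main} to the claim $e^{-\lambda_0F}\in[e^{-\lambda_0},1]$. The two reservation prices end within mean distance $\eps e^{\lambda_0}/\lambda_0$, with the same bound on the deviations.
\end{remark}

\section{Conclusion}

We have constructed a bargaining scheme in which beliefs change only through Bayes' rule, and in which each message minimizes the expected deviation plus a penalty. For finite signals with a common prior, the scheme reaches agreement within mean distance $\eps$ with a total deviation of order at most $\log(1/\eps)+I(X;Y)$. For independent signals this order is optimal. Our constants are large and we have not tried to improve them. The argument does not decide whether the mutual information term can be removed for every prior, and it gives no uniform bound on the number of messages for a single claim.

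\appendix

\section{Proof of Lemma \ref{lem:penalty}}\label{app:penalty}

If $N(\nu)=0$, take $c_A=c_B=P$. All four moments then equal $\eta/2$, and $L\to-\infty$ as $R\to0$. From now on let $N=N(\nu)>0$, and put $\Sigma=\sum_{\beta,\sigma}M_\beta^\sigma$.

(i) By \eqref{phi}, $R\Sigma\ge E|P_A-c_A|+E|P_B-c_B|$. Since $E[P_\beta]=P$, we have
\[
|P-c_\beta|\le E|P_\beta-c_\beta|,\qquad E|P_\beta-P|\le2E|P_\beta-c_\beta|.
\]
Hence $R\Sigma\ge N/2$ and $R\Sigma\ge|P-c_\beta|$. Using $(1+\Sigma)^2\ge\max\{1,4\Sigma,\Sigma^2\}$, we obtain
\begin{equation}\label{coercive}
e^L\ge R(1+\Sigma)^2\ge\max\Bigl\{R,\ 2N,\ 4|P-c_\beta|,\ \frac{N^2}{4R}\Bigr\}.
\end{equation}
This gives the lower bound. For $R=N$ and $c_A=c_B=P$ we have $\Sigma\le1+2\eta$, so that $L\le\log N+2\Sigma\le\log N+3$.

(ii) By \eqref{coercive} and $N\le1$, any parameters with $L\le\log N+3$ satisfy
\[
\frac N{4e^3}\le R\le e^3,\qquad |c_\beta|\le1+\frac{e^3}4 .
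\]
On each set $\{N\ge n_0\}$ with $n_0>0$, the infimum can therefore be taken over a fixed compact set of parameters. The function $L$ is jointly continuous in $\nu$ and the parameters. This remains true where a marginal probability vanishes, because the valuations are bounded and the corresponding summand tends to zero. Both assertions follow.

(iii) Write $z_\beta^\sigma=\sigma(P_\beta-c_\beta)/R$. At a minimizer the derivative of $L$ with respect to $\log R$ vanishes, that is,
\[
\sum_{\beta,\sigma}\frac{E[z_\beta^\sigma\varphi'(z_\beta^\sigma)]}{1+M_\beta^\sigma}=\frac12 .
\]
By \eqref{phi}, each numerator lies between $M_\beta^\sigma-\eta/2$ and $M_\beta^\sigma$. Therefore
\[
\frac12\le\sum_{\beta,\sigma}\frac{M_\beta^\sigma}{1+M_\beta^\sigma}\le\frac12+2\eta\le\frac23 .
\]
One of the four terms is at least $1/8$, so one of the moments is at least $1/7$. Every term is at most $2/3$, so every moment is at most $2$. \qed

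\section{Proof of Lemma \ref{lem:expansion}}\label{app:expansion}

By symmetry it suffices to treat $k\in L_0^2(Y)$. Put
\[
\kappa=\|\bar k\|,\qquad a_0=E[a],\qquad \gamma=E[gk]=E[bk].
\]
Then $E[g\mid X]=a-a_0$, and $|a_0|=|M_A^+-M_A^-|\le2$ by Lemma \ref{lem:penalty}(iii). We bound $\Phi(\nu(\theta))$ from above by the smooth function
\[
L(\theta)=L\bigl(\nu(\theta);\,R,\ c_A+\theta R(\gamma-d),\ c_B\bigr).
\]
Since $L(0)=\Phi(\nu)$, it is enough to show that the coefficient $L_2$ of $\theta^2$ in $L(\theta)$ is at most $Q$.

The valuation $P_B$ does not depend on $\theta$. Hence
\[
M_B^\sigma(\theta)=M_B^\sigma+\theta n_B^\sigma,\qquad n_B^\sigma=E[\varphi(\sigma b)k],
\]
and $\gamma=n_B^+-n_B^-$ by \eqref{phi}.

The valuation $P_A$ changes by $R\theta u/(1+\theta\bar k)$, where $u=E[gk\mid X]-(a-a_0)\bar k$. Thus $a$ is replaced by
\[
a+\theta w-\theta^2u\bar k+O(|\theta|^3),\qquad w=u-\gamma+d=v-(a-a_0)\bar k .
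\]
The law of $X$ is multiplied by $1+\theta\bar k$. It follows that
\[
M_A^\sigma(\theta)=M_A^\sigma+\theta n_A^\sigma+\theta^2q^\sigma+O(|\theta|^3),
\]
where
\begin{align*}
n_A^\sigma&=E\bigl[\varphi(\sigma a)\bar k+\sigma\varphi'(\sigma a)w\bigr],\\
q^\sigma&=\tfrac12E[\varphi''(a)w^2]+\sigma(d-\gamma)E[\varphi'(\sigma a)\bar k].
\end{align*}
Expanding the logarithms, we find
\[
L_2=2\sum_\sigma\frac{q^\sigma}{1+M_A^\sigma}-\sum_{\beta,\sigma}\frac{(n_\beta^\sigma)^2}{(1+M_\beta^\sigma)^2}.
\]

By \eqref{phi}, $\varphi''(a)(a-a_0)^2\le\varphi''(a)(2a^2+8)\le5/\eta$. Therefore
\[
q^\sigma\le E[\varphi''(a)v^2]+\frac{5\kappa^2}\eta+(|d|+|\gamma|)\kappa .
\]
The right hand side is nonnegative, and $1\le1+M_\beta^\sigma\le3$. Hence
\begin{equation}\label{L2}
L_2\le4E[\varphi''(a)v^2]+\frac{20\kappa^2}\eta+4|d|\kappa+4|\gamma|\kappa-\frac19\sum_{\beta,\sigma}(n_\beta^\sigma)^2 .
\end{equation}
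The inequality of the arithmetic and geometric means gives
\[
4|d|\kappa\le8\kappa\le\eta+\frac{16\kappa^2}\eta,\qquad
4|\gamma|\kappa\le\frac{(n_B^+)^2+(n_B^-)^2}{18}+144\kappa^2 .
\]
Moreover,
\[
n_A^+=E[\varphi'(a)v]+E\bigl[\bigl(\varphi(a)-a\varphi'(a)+a_0\varphi'(a)\bigr)\bar k\bigr],
\]
and the last expectation has absolute value at most $3\kappa$. Thus
\[
(n_A^+)^2\ge\tfrac12E[\varphi'(a)v]^2-9\kappa^2 .
\]
Inserting these three estimates in \eqref{L2}, we obtain
\[
L_2\le4E[\varphi''(a)v^2]-\frac{E[\varphi'(a)v]^2+(n_B^+)^2}{18}+\eta+\Bigl(\frac{36}\eta+145\Bigr)\kappa^2\le Q,
\]
as required. \qed

\end{document}
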